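# Rank-One Sampling Aligns Global Attention with 2-FWL

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Puny, Ben-Hamu and Lipman (2020): graph neural networks with random node features and Low-Rank Global Attention (LRGA) algorithmically align with the 2-Folklore Weisfeiler-Lehman (2-FWL) update.

We (i) write each 2-FWL feature as a formula in two bilinear products and replace its inputs by independent unbiased rank-one samples; (ii) observe that both products preserve rank one, so that the network can evaluate the formula on pairs of vectors; and (iii) average. The polynomial kernels of the original proof are not needed. The argument uses monomials of degree at most two, makes no assumption on the attention normalization, and requires only finite variance of the random features.

## 1 Introduction

Message-passing graph neural networks (GNNs) keep one vector at each vertex. This makes them cheap, but they distinguish no more graphs than vertex coloring does (Xu et al., 2019; Morris et al., 2019). The stronger 2-FWL test keeps a color for each pair of vertices. Puny et al. (2020) showed that a network with random inputs and LRGA can nevertheless simulate the 2-FWL update on vertex features, while learning only monomials.

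Their proof first approximates the initial pair features by inner products of node features, using a concentration bound for a random Gram matrix. It then carries this factorization through the update. For that purpose it expresses entrywise powers as polynomial kernels, derives their feature maps from the multinomial theorem, and combines them into the feature map of a product kernel. The result is correct up to the attention normalization, which is assumed to be nonzero.

We postpone the averaging until the end. A single random column already gives rank-one matrices whose expectations are the identity and the adjacency matrix. On rank-one matrices, the operations of 2-FWL reduce to entrywise products and inner products of vectors. If every factor has its own random column, these operations also commute with expectation. No feature map has to be built, and no approximation error passes through an update. The law of large numbers finishes the proof.

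## 2 Related Work

**Alignment with 2-FWL.** Algorithmic alignment is due to Xu et al. (2020). The theorem, the LRGA module, node factorizations, and the encoding of a graph by $[R,AR]$ are due to Puny et al. (2020). Theirs is the only earlier proof we know. The matrix form of 2-FWL is from Maron et al. (2019). Geerts (2018) also relates this test to formulas with matrix and entrywise products.

**Randomized sketches.** Our estimator is of a classical kind. The identity $\mathbb E[rr^T]=I$ underlies the estimators of Hutchinson (1990) and Alon et al. (1996). Dobra et al. (2002) estimate join sizes with an independent random vector for each contraction; see Heddes et al. (2026) for the tensor network view. Kar and Karnick (2012) replace explicit polynomial feature maps by products of independent random projections. Our contribution is to use this device to prove the alignment theorem.

**Random features and pooling in GNNs.** Random node features (Sato et al., 2021) lead to universality theorems (Puny et al., 2020; Abboud et al., 2021; Gonon et al., 2026). These allow general learned functions rather than monomials. Closer to our argument, Kanatsoulis and Ribeiro (2024) and Peltonen et al. (2026) recover substructure counts and entries of graph filters as moments of propagated random inputs. Cai et al. (2023) show that a virtual node can approximate linear attention, which anticipates our use of plain averaging as the only global operation.

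## 3 Preliminaries and notations

Fix $n$ and $d_0$. A graph $G$ is given by an adjacency matrix $A\in\{0,1\}^{n\times n}$ and node features $X\in\mathbb R^{n\times d_0}$. We write $\mathbf 1\in\mathbb R^n$ for the all-ones vector, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Frobenius norm. Square brackets concatenate features. "Rank one" includes the zero matrix.

A tensor of pair features is a list of $n\times n$ matrices, called its *channels*. The isomorphism type tensor $\mathbf Y^0$ has the channels
$$I,\qquad A,\qquad x\mathbf 1^T,\qquad \mathbf 1x^T,$$
where $x$ runs over the columns of $X$.

A *node factorization* of a matrix $Y$ is a pair of column blocks $U,V$ of a node feature matrix with $Y=UV^T$. A node factorization of a tensor has one such pair for each channel.

## 4 Low-rank global attention (LRGA)

An augmented layer maps the node features $H$ to $[H,\mathrm{LRGA}(H),\mathrm{GNN}(H)]$, where
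$$\mathrm{LRGA}(H)=\big[\eta^{-1}m_1(m_2^Tm_3),\ m_4\big],\qquad \eta=\tfrac1n(\mathbf 1^Tm_1)(m_2^T\mathbf 1).\tag{1}$$
Each $m_i=m_i(H)\in\mathbb R^{n\times\kappa}$ is obtained by applying a learned map to every row of $H$. As in the original proof, the GNN branch is only asked to sum over neighbors, so we take $\mathrm{GNN}(H)=AH$.

**Uniform attention.** Let all entries of $m_1$ and $m_2$ equal $1$. Then $m_1m_2^T=\kappa\mathbf 1\mathbf 1^T$ and $\eta=\kappa n$, so
$$\mathrm{LRGA}(H)=\big[\tfrac1n\mathbf 1\mathbf 1^Tm_3,\ m_4\big].$$
Given columns $u,v$ of $H$ and a constant $\lambda$, a layer can therefore append any of
$$Au,\qquad \mathbf 1,\qquad \lambda u,\qquad u\circ v,\qquad (u^Tv)\mathbf 1.\tag{2}$$
The first comes from the GNN branch and the next three from $m_4$. The last comes from the column $n\,u\circ v$ of $m_3$. One layer can perform any finite number of these operations: take $\kappa$ large and fill unused columns with ones. All earlier columns are retained.

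## 5 Theoretical Analysis

### 5.1 Random graph neural networks

**Definition 1 (RGNN).** Fix a distribution $\mathcal D$ on $\mathbb R$ with mean $0$ and variance $c\in(0,\infty)$. A random graph neural network (RGNN) receives the node features $[X,R]$. The entries of $R\in\mathbb R^{n\times d}$ are drawn independently from $\mathcal D$ at each evaluation.

Thus the columns $r$ of $R$ are independent and satisfy $\mathbb E[c^{-1}rr^T]=I$. We use nothing else about $\mathcal D$.

### 5.2 RGNN with LRGA aligns with 2-FWL

**Algorithmic alignment.** Puny et al. call a network aligned with an algorithm if it can simulate the algorithm while learning only monomials. Pair features are simulated by approximate node factorizations. The following definition makes the quantifiers explicit.

**Definition 2 (Monomial alignment).** A network is *monomial* if every coordinate of every learned map has the form $z\mapsto\lambda z^\alpha$. An architecture *aligns* with the computation of a matrix $Y=Y(G)$ if, for every bounded set $\Omega$ of graphs and all $\varepsilon,\delta>0$, it contains a monomial network with output blocks $U,V$ satisfying
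$$\mathbb P\Big(\sup_{G\in\Omega}\|UV^T-Y\|<\varepsilon\Big)>1-\delta.\tag{3}$$

Constant coefficients $\lambda$ occur in the original construction too. Omitting ours would only multiply $UV^T$ by a positive constant independent of $G$ and $R$.

**The 2-FWL algorithm.** The algorithm starts from $\mathbf Y^0$. Given $\mathbf Y=\mathbf Y^l$, it appends to the color of each pair $(i,j)$ an injective encoding of the multiset of vectors $(\mathbf Y_{ik},\mathbf Y_{kj})$, $k=1,\dots,n$. Like Puny et al., we encode this multiset by its power sums of degree at most $n$. Appendix A recalls why they determine it.

For a multi-index $\beta$, let $\mathbf Y^\beta$ be the matrix with entries $(\mathbf Y_{ij})^\beta$. The power sums are the numbers $\sum_k(\mathbf Y_{ik})^\beta(\mathbf Y_{kj})^\gamma$, so the update is
$$\mathbf Y^{l+1}=\Big[\mathbf Y,\ \big[\mathbf Y^\beta\mathbf Y^\gamma:\ |\beta|+|\gamma|\le n\big]\Big].\tag{4}$$
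A *head* of the update is one channel of $\mathbf Y^{l+1}$.

**Main result.**

**Theorem 1.** *For every $l\ge0$, RGNN augmented with LRGA aligns with each head of the 2-FWL update (4). Uniform attention and monomials of degree at most two suffice.*

The networks for different heads can run side by side in the same layers, because they use only the operations (2). A union bound gives the following consequence, for which the original paper uses multi-head attention.

**Corollary 1.** *For every $L$, one such network, with a single LRGA module per layer, satisfies (3) for all channels of $\mathbf Y^L$ simultaneously.*

### 5.3 Proof of Theorem 1

Fix a head $Y$. We (i) define an unbiased estimator of $Y$; (ii) show that the network computes it as a rank-one matrix; and (iii) average independent copies.

**Part (i).** Each $\mathbf Y^\beta$ is an entrywise product of channels, the empty product being $\mathbf 1\mathbf 1^T$. Unrolling (4) therefore expresses $Y$ as a formula that combines the matrices $I$, $A$, $x\mathbf 1^T$, $\mathbf 1x^T$ and $\mathbf 1\mathbf 1^T$ by entrywise and matrix products. Repeated subformulas are written out in full.

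Number the occurrences of $I$ and $A$ by $a=1,\dots,q$, and multiply the $a$-th on the right by a matrix variable $S_a$. Call the result $F_G(S_1,\dots,S_q)$. Both products are bilinear and each variable occurs once, so $F_G$ is linear in each argument.

Now take distinct columns $r_1,\dots,r_q$ of $R$ and set
$$S_a=c^{-1}r_ar_a^T,\qquad \hat Y=F_G(S_1,\dots,S_q).$$
The $S_a$ are independent with mean $I$. Hence
$$\mathbb E\hat Y=F_G(I,\dots,I)=Y.$$

**Part (ii).** Say that the network *holds* the matrix $uv^T$ if $u$ and $v$ are among its feature columns. By (2), after one layer it holds all inputs of the formula:
$$S_a=r_a(c^{-1}r_a)^T,\qquad AS_a=(Ar_a)(c^{-1}r_a)^T,\qquad x\mathbf 1^T,\qquad \mathbf 1x^T,\qquad \mathbf 1\mathbf 1^T.$$
Once it holds two matrices, the operations (2) let it hold either of their products, since
$$(uv^T)\circ(u'v'^T)=(u\circ u')(v\circ v')^T,\tag{5}$$
$$(uv^T)(u'v'^T)=(u\circ s)\,v'^T,\qquad s=(v^Tu')\mathbf 1.\tag{6}$$
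By induction on the formula, the network holds $\hat Y$.

**Part (iii).** Run $N$ copies of this computation on disjoint sets of columns of $R$. They give independent copies $u_1v_1^T,\dots,u_Nv_N^T$ of $\hat Y$. A last layer outputs $U=N^{-1}[u_1,\dots,u_N]$ and $V=[v_1,\dots,v_N]$. By the law of large numbers,
$$UV^T=\frac1N\sum_{t=1}^Nu_tv_t^T\longrightarrow Y\quad\text{in probability}.$$

To see that this is uniform on $\Omega$, use multilinearity to write $\hat Y$ as a finite sum $\sum_w\xi_wC_w(G)$. Each $\xi_w$ is a product of one entry from each $S_a$. It does not depend on $G$, and it is integrable by independence. Each matrix $C_w(G)$ is polynomial in $(A,X)$, hence bounded on $\Omega$. With $\bar\xi_w$ the average of $\xi_w$ over the $N$ copies,
$$\sup_{G\in\Omega}\|UV^T-Y\|\le\sum_w|\bar\xi_w-\mathbb E\xi_w|\,\sup_{G\in\Omega}\|C_w(G)\|\longrightarrow0$$
in probability. Thus (3) holds for large $N$. ∎

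The network follows the algorithm round by round. It makes a sample of $\mathbf Y^\beta\mathbf Y^\gamma$ from at most $n$ samples of channels of $\mathbf Y^l$, by applying (5) repeatedly and (6) once. With balanced products, a round takes at most $\lceil\log_2n\rceil+2$ layers.

### 5.4 The update as a single module

The proof is complete, and this subsection only compares the two constructions. The original one computes a head $Y=\mathbf Y^\beta\mathbf Y^\gamma$ with a single LRGA module. In exchange, it uses monomials of degree up to $n$, assumes $\eta\ne0$, and obtains $Y/\eta$. Our samples give that form of the result as well.

Suppose the network holds $n\kappa$ samples of each channel of $\mathbf Y^l$, all independent. For each $t\le\kappa$, take a fresh sample for each of the $|\beta|$ factors of $\mathbf Y^\beta$. Let column $t$ of $m_1$ be $\kappa^{-1}$ times the entrywise product of their left vectors. Let column $t$ of $m_2$ be the entrywise product of their right vectors. These are monomials of degree $|\beta|\le n$.

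By (5), $m_1m_2^T$ is the average of $\kappa$ independent samples of $\mathbf Y^\beta$. By Part (iii), it tends to $\mathbf Y^\beta$ in probability, uniformly on $\Omega$. Define $m_3,m_4$ in the same way from $\gamma$. Whenever $\eta\neq0$, the output $[U,V]$ of (1) satisfies
$$\eta\,UV^T=(m_1m_2^T)(m_3m_4^T),$$
and the right-hand side tends to $Y$ in the same sense as $\kappa\to\infty$.

The input may also be an arbitrary exact node factorization, which presents each channel as a sum of rank-one matrices. In that case use one column for each choice of a summand from every factor, omit $\kappa^{-1}$, and pad with zero columns. Then (5) and distributivity give $\eta\,UV^T=Y$ exactly. This is Proposition 5 of Puny et al.

The factor $\eta$ depends on the graph, which is why we avoid it in Theorem 1. For the head $A\mathbf 1\mathbf 1^T$, which records vertex degrees, $\eta$ is the average degree. The exact single module then returns $\mathbf 1\mathbf 1^T$ on every regular graph of positive degree, and it is undefined on the edgeless graph. The network of Theorem 1 approximates the degrees themselves.

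## 6 Conclusions

The alignment of LRGA with 2-FWL follows from two identities for rank-one matrices and the law of large numbers. Up to constant factors, the only functions to be learned are $1$, $z_1$ and $z_1z_2$, whatever the size of the graph. Since uniform attention suffices, the same alignment holds with global mean pooling in place of LRGA.

Like the original theorem, ours gives no efficient bound on the width. The number $qN$ of random columns can be very large, and we do not claim a better end-to-end sample complexity.

## A Multiset encoding

We include the standard argument that the encoding in (4) is injective. Let $Z,Z'$ be multisets of $n$ real vectors with $\sum_{z\in Z}z^\alpha=\sum_{z\in Z'}z^\alpha$ for all $|\alpha|\le n$. Choose a linear functional $\ell$ that is injective on the vectors occurring in $Z$ or $Z'$; this only requires avoiding finitely many hyperplanes.

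Since $\ell(z)^k$ is a polynomial of degree $k$, the multisets $\ell(Z)$ and $\ell(Z')$ have the same first $n$ power sums. By Newton's identities, the first $n$ power sums of $n$ numbers determine the monic polynomial having those numbers as roots. Hence $\ell(Z)=\ell(Z')$, and so $Z=Z'$. ∎
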